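# A short proof of subgaussian concentration for power-mean importance weighting

Claude

*Autonomous unpublished manuscript*

**Keywords:** Off-policy estimation; Importance weighting; Power mean; Subgaussian concentration

## Abstract

Metelli, Russo and Restelli proved that importance weighting with a *power-mean* (PM) correction concentrates exponentially when the weight has a finite moment of order $\alpha\in(1,2]$, and at the subgaussian rate when $\alpha=2$. We give a short, self-contained proof of their theorem, with the same estimator, tuning and range of parameters. The triangle inequality in the plane bounds the correction pointwise, up to a term of mean zero, and one application of Markov's inequality concludes. The proof lowers the original constant from $7/3$ to $9/4$. A separate refinement gives the constant $2$, which is the best possible universal constant.

## 1. Introduction

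In *off-policy estimation*, an expectation under a target distribution must be estimated from samples of a different, behavioral distribution. *Importance weighting* does this without bias, but its weights can be heavy-tailed. Truncating them [7] restores exponential concentration [12] at the cost of differentiability. Metelli, Russo and Restelli [9,10] proposed a smooth alternative, which replaces each weight with a power mean of that weight and $1$. Their main result [10, Theorem 5.1] is a deviation bound of minimax order for this estimator.

To our knowledge, the original proof is the only one that covers the full statement. Its difficulty lies in the bias, because the PM correction raises small weights as well as lowering large ones. In [10], Hölder's inequality reduces the bias to a *central* moment of fractional order. This is compared with a raw moment by studying the stationary points of a two-parameter family of functions. We show that this whole step can be avoided: the increase of the small weights is absorbed by a linear function of the weight whose mean is zero.

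**Original contributions.**

- We prove [10, Theorem 5.1] in full, with a smaller constant, using only the triangle inequality, convexity and Markov's inequality (Section 3). That section contains the entire proof.
- As a complement, we find the optimal universal constant (Section 4, with proofs in Appendix A). Section 3 does not depend on this material.
- We compare the argument with the original one and with the analyses of related estimators (Section 5).

## 2. Preliminaries

This section fixes the notation for importance weights (Section 2.1) and for their correction (Section 2.2).

### 2.1. Importance weighting

Let $P\ll Q$ be probability measures on a measurable space $\mathcal Y$, and let $\omega=\mathrm dP/\mathrm dQ$ be the *importance weight*. All expectations are under $Q$. Given a bounded measurable $f:\mathcal Y\to\mathbb R$ and independent samples $y_1,\dots,y_n\sim Q$, we want to estimate $\mu=\int f\,\mathrm dP=\mathbb E[\omega f]$. For $\alpha\in(1,2]$, we write

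$$
\epsilon:=\alpha-1\in(0,1],\qquad I_\alpha:=\mathbb E[\omega^\alpha].
$$

Since $\mathbb E[\omega]=1$, Jensen's inequality gives $I_\alpha\ge1$.

### 2.2. Power mean importance weight

**Definition 2.1** (PM Estimator, [9,10]). For $s\le-1$ and $\lambda\in(0,1]$, the corrected weight and the PM estimator are

$$
W:=\big((1-\lambda)\omega^s+\lambda\big)^{1/s},\qquad 
\widehat\mu_{n,\lambda,s}:=\frac1n\sum_{i=1}^nW(y_i)f(y_i).\tag{1}
$$

Where $\omega=0$, the weight $W$ is defined by continuity in $\omega$.

The range $s\le-1$ is that of the concentration analysis in [10]. We set $t:=\lambda^{-1/s}\in(0,1]$. Being a mean, $W$ lies between $\omega$ and $1$. Since $W^s\ge\lambda$ and $s<0$, we also have $tW\le1$.

## 3. Concentration of the power-mean estimator

We first bound the corrected weight pointwise (Section 3.1) and then deduce the theorem (Section 3.2).

### 3.1. Pointwise analysis

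**Lemma 3.1.** *For every $\alpha\in(1,2]$, $s\le-1$ and $\lambda\in(0,1]$, everywhere on $\mathcal Y$:*

$$
|W-\omega|\le2^{1-\epsilon}t^\epsilon\omega^\alpha+t(1-\omega),\tag{2}
$$

$$
tW^2\le t^\epsilon\big((1-\lambda)\omega^\alpha+\lambda\big).\tag{3}
$$

**Proof.** Let $z=-s\ge1$, and let $N(a,b)=((1-\lambda)|a|^z+\lambda|b|^z)^{1/z}$ be the weighted $\ell_z$ seminorm on $\mathbb R^2$. Equation (1) gives $N(W,W\omega)=\omega$, while $N(W,W)=W$. By the triangle inequality,

$$
|W-\omega|\le N(0,W\omega-W)=tW|\omega-1|.\tag{P.1}
$$

If $\omega\le1$, then $W\le1$, so $|W-\omega|\le t(1-\omega)$ and (2) holds. If $\omega>1$, then $tW+t\le\min\{2,\,t(\omega+1)\}$, so

$$
|W-\omega|+t(\omega-1)\le(tW+t)(\omega-1)\le\min\{2\omega,\,t\omega^2\}\le(2\omega)^{1-\epsilon}(t\omega^2)^\epsilon,\tag{P.2}
$$

which is again (2). Finally, $tW\le1$ gives $tW^2\le(tW)^\epsilon W=t^\epsilon W^\alpha$, and (3) follows from the convexity of $x\mapsto x^{\alpha/s}$. □

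### 3.2. Concentration inequality

The following is [10, Theorem 5.1], with $9/4$ in place of $7/3$.

**Theorem 3.1** (Concentration of the PM Estimator). *Let $\alpha\in(1,2]$ with $I_\alpha<\infty$, let $s\le-1$ and $\delta\in(0,1)$, and suppose that $n\ge\frac{2\log(1/\delta)}{(\alpha-1)^2I_\alpha}$. Define*

$$
\lambda:=\left(\frac{2\log(1/\delta)}{n(\alpha-1)^2I_\alpha}\right)^{-s/\alpha},\qquad
R:=\left(\frac{2\log(1/\delta)}{n(\alpha-1)^2}\right)^{\frac{\alpha-1}{\alpha}}I_\alpha^{1/\alpha}.\tag{4}
$$

*Then, with probability at least $1-\delta$,*

$$
\widehat\mu_{n,\lambda,s}-\mu\le\tfrac94\,\|f\|_\infty R.\tag{5}
$$

**Proof.** By scaling, assume $\|f\|_\infty=1$. The condition on $n$ says that $\lambda\le1$. Put $\theta:=\epsilon t$. By (4), $t^\alpha I_\alpha=2\log(1/\delta)/(n\epsilon^2)$, and therefore

$$
R=t^\epsilon I_\alpha,\qquad\frac{\log(1/\delta)}{n\theta}=\frac\epsilon2R.\tag{P.3}
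$$

For $|x|\le1$ we have $e^x\le1+x+\frac34x^2$, because $\sum_{k\ge2}1/k!=e-2<\frac34$. Since $|\theta Wf|\le1$ and $Wf\le\omega f+|W-\omega|$,

$$
\mathbb E\big[e^{\theta Wf}\big]
\le1+\theta\,\mathbb E\Big[\omega f+|W-\omega|+\tfrac34\epsilon\,tW^2\Big]
\le\exp\Big(\theta\mu+\theta\big(2^{1-\epsilon}+\tfrac34\epsilon\big)R\Big),\tag{P.4}
$$

where the second step uses Lemma 3.1, together with $\mathbb E[1-\omega]=0$, $I_\alpha\ge1$ and $1+x\le e^x$.

By independence and Markov's inequality, $\exp(n\theta\widehat\mu_{n,\lambda,s})\le\delta^{-1}\,\mathbb E[e^{\theta Wf}]^n$ with probability at least $1-\delta$. Taking logarithms and using (P.3) and (P.4), we get

$$
\widehat\mu_{n,\lambda,s}-\mu\le\Big(2^{1-\epsilon}+\frac34\epsilon+\frac\epsilon2\Big)R\le\frac94R,\tag{P.5}
$$

since $2^{1-\epsilon}\le2-\epsilon$ on $[0,1]$ by convexity. □

We add three comments. First, replacing $f$ with $-f$ gives the lower tail, and for $\alpha=2$ we obtain the subgaussian rate $R=\sqrt{2I_2\log(1/\delta)/n}$.

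Second, the simplification comes from the term $t(1-\omega)$ in (2). It covers the increase of all weights below $1$ and vanishes in expectation. For weights above $1$, it completes the product $(\omega+1)(\omega-1)\le\omega^2$. Hence only the raw moment $I_\alpha$ appears.

Third, $t$ does not depend on $s$ under the tuning (4). If $t<1$ and $s\to-\infty$, then $\lambda\to0$ and $W\to\min\{\omega,1/t\}$. Inequalities (2) and (3) pass to this limit, so the proof covers the limiting estimator too.

## 4. Optimality of the constant and of the rate

The results of this section describe how far Theorem 3.1 can be improved. Treating the two signs of $f$ separately replaces $3/4$ with $1/2$ on the right-hand side of (P.4), which gives the following statement.

**Theorem 4.1** (Optimal Constant). *Theorem 3.1 holds with $9/4$ replaced by $2^{2-\alpha}+\alpha-1$, which is at most $2$. No universal constant smaller than $2$ is valid, even when $\alpha=2$ and $s=-1$.*

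For completeness, we also prove the matching lower bound. It is a version of [10, Theorem 3.1] with a prescribed value of $I_\alpha$. The two-point construction is taken from there, and we claim no novelty for it.

**Proposition 4.1** (Minimax Lower Bound). *Let $\alpha\in(1,2]$, $\delta\in(0,1/4)$, $n\ge\frac12\log(1/\delta)$ and $J\ge3$. There are $P\ll Q$ with $I_\alpha=J$ and the following property. For every estimator $\overline\mu_n$ based on $P$, $Q$ and $(y_i,f(y_i))_{i\le n}$, there is an $f$ with $\|f\|_\infty=1$ such that, with probability at least $\delta$,*

$$
|\overline\mu_n-\mu|\ge\min\left\{1,\ \frac1{\sqrt6}\left(\frac{\log(1/\delta)}n\right)^{\frac{\alpha-1}\alpha}J^{1/\alpha}\right\}.\tag{6}
$$

The minimum with $1$ is necessary, since the estimator $\overline\mu_n=0$ never errs by more than $\|f\|_\infty$.

## 5. Related works

### 5.1. Analyses of the power-mean correction

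The conference paper [9] proves concentration for $s=-1$, and [10] treats every $s\le-1$. Two of our ingredients have counterparts in [10]. Inequality (P.1) is its Lemma A.10 multiplied by $W$, which we recognize as a triangle inequality. Inequality (3) is the pointwise form of its variance argument.

The new step is (2), which makes the hardest part of the original proof unnecessary. Table 1 compares the two arguments. We leave out the optimization over $\lambda$ in [10], since it serves only to motivate the tuning.

**Table 1.** Steps needed to prove the concentration theorem.

| Step | Proof in [10] | Section 3 |
|---|---|---|
| Size of the correction | Sign analysis of a derivative (Lemma A.10) | Triangle inequality (P.1) |
| Bias | Three-factor splitting and Hölder's inequality (Lemma 5.2) | Line (P.2) |
| Central versus raw moments | Lemma A.9, via the extremal problem of Lemma A.8 and a further bound on its value | Not needed |
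| Second moment | Lemma 5.3 | Same idea, in (3) |
| Deviation | Bernstein's inequality, cited (Lemma 5.4) | Markov's inequality |
| Final constant | Maximum of $\epsilon+\epsilon^2/3+(2-\epsilon)^{1/(1+\epsilon)}$ | $2^{1-\epsilon}\le2-\epsilon$ |

### 5.2. Other estimators

Bounding the exponential moment of a transformed sample by a pointwise inequality is a standard use of Chernoff's method. It underlies Catoni's estimator [3] and its extension to moments of order below two [4]. In importance weighting, it was used for implicit exploration [11,5] and for logarithmic smoothing [13]. These last analyses concern payoffs of one sign and corrections that never increase a weight, as in condition (C1) of [13]. The PM weight violates this condition wherever $0<\omega<1$.

Interpolating between a uniform bound and an $\alpha$-th moment is familiar from truncated means [2] and truncated weights [12,8]. The mean of the minimum in (P.2) is a multiple of the integrated coverage of [1]. The function $\omega-1$ is a classical control variate [6]. Here it enters only the analysis, and the estimator is unchanged.

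## 6. Discussion and conclusions

The concentration theorem for the PM estimator follows from two pointwise inequalities and Markov's inequality. The proof uses the weight only through $0\le tW\le1$ and Lemma 3.1, so it applies to any other correction with these properties. We have not addressed the data-driven tuning of [10, Section 6], nor the best constant for a fixed $\alpha<2$.

## Appendix A. Proofs of Section 4

Throughout, $L:=\log(1/\delta)$ and $x_+:=\max\{x,0\}$.

### A.1. Proof of Theorem 4.1

*Upper bound.* We keep $\|f\|_\infty=1$ and $\theta=\epsilon t$. The AM–GM inequality with weights $1/\alpha$ and $\epsilon/\alpha$ gives, for $c\ge1$,

$$
c\,\omega^\alpha+\epsilon/c\ge\alpha\,c^{(1-\epsilon)/\alpha}\omega\ge\alpha\omega.\tag{P.6}
$$

Let $U:=(1-\lambda)\omega^\alpha+\lambda$ and $V:=\omega^\alpha+\alpha\lambda(1-\omega)$, so that $\mathbb E[V]=I_\alpha$. We have

$$
U\le V,\qquad(1+\epsilon/2)\,U\le V+\omega^\alpha.\tag{P.7}
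$$

Indeed, both inequalities are affine in $\lambda$ and clear at $\lambda=0$. At $\lambda=1$ they are (P.6) with $c=1$ and $c=2$, respectively.

We claim that, pointwise,

$$
\frac{e^{\theta Wf}-1}\theta\le\omega f+t(1-\omega)+t^\epsilon\Big(2^{1-\epsilon}\omega^\alpha+\frac\epsilon2V\Big).\tag{P.8}
$$

Where $f\le0$, we use $e^x\le1+x+x^2/2$ for $x\le0$. The left-hand side is then at most $\omega f+|W-\omega|+\frac\epsilon2tW^2$, and (P.8) follows from (2), (3) and (P.7).

Where $f>0$, we have $x=\theta Wf\in[0,\epsilon]$. Since $\sum_{k\ge3}1/k!<1/4$, it follows that $e^x\le1+x+(1+\epsilon/2)x^2/2$. By (3) and (P.7), the left-hand side of (P.8) is at most $Wf+\frac\epsilon2t^\epsilon(V+\omega^\alpha)$. Moreover,

$$
(W-\omega)f\le t(1-\omega)_+=t(1-\omega)+t(\omega-1)_+\le t(1-\omega)+t^\epsilon\omega^\alpha/\alpha,\tag{P.9}
$$

where the first step uses (P.1) and the fact that $W$ lies between $\omega$ and $1$, and the last uses $t\le t^\epsilon$ and (P.6) with $c=1$. As $1/\alpha+\epsilon/2\le1\le2^{1-\epsilon}$, the claim follows.

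Taking expectations in (P.8) gives $\mathbb E[e^{\theta Wf}]\le\exp(\theta\mu+\theta(2^{1-\epsilon}+\epsilon/2)R)$. Markov's inequality, applied as in (P.5), yields the constant $2^{1-\epsilon}+\epsilon\le2$.

*Sharpness.* Take $\alpha=2$, $s=-1$ and $\mathcal Y=\{A,B\}$, with $P(\{A\})=1$, $Q(\{A\})=q\in(0,1)$ and $f=-\mathbf 1_{\{A\}}$. Then

$$
\mu=-1,\qquad I_2=\frac1q,\qquad \lambda=t=\sqrt{\frac{2qL}n},\qquad R=\frac tq,\qquad W(A)=\frac1{q+t(1-q)}.
$$

Let $\widehat q$ be the empirical frequency of $A$. For fixed $q$ and $\delta$, the central limit theorem gives, as $n\to\infty$,

$$
\frac{\widehat\mu_{n,\lambda,-1}-\mu}R=\frac q{q+t(1-q)}\left(1-q+\frac{q-\widehat q}t\right)\ \xrightarrow{\ d\ }\ 1-q+Z\sqrt{\frac{1-q}{2L}},\tag{P.10}
$$

where $Z$ is standard normal, with distribution function $\Phi$. Any valid constant is therefore at least

$$
1-q+\sqrt{1-q}\;\frac{\Phi^{-1}(1-\delta)}{\sqrt{2L}}.
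$$

This tends to $2$ as $q\to0$ and $\delta\to0$. □

### A.2. Proof of Proposition 4.1

On $\mathcal Y=\{A,B\}$, let $Q(\{A\})=q:=\min\{L/(4n),\,J^{-1/\epsilon}\}\le1/2$ and $P(\{A\})=p\in[q,1]$. Then

$$
I_\alpha=p^\alpha q^{-\epsilon}+(1-p)^\alpha(1-q)^{-\epsilon}.\tag{P.11}
$$

This equals $1$ at $p=q$ and $q^{-\epsilon}\ge J$ at $p=1$. If $q=J^{-1/\epsilon}$, take $p=1$. Otherwise, choose $p$ by continuity so that $I_\alpha=J$. In that case the second summand in (P.11) is at most $1\le J/3$, so

$$
p^\alpha\ge\tfrac23Jq^\epsilon=\tfrac16\,4^{1-\epsilon}J(L/n)^\epsilon\ge6^{-\alpha/2}J(L/n)^\epsilon.\tag{P.12}
$$

In both cases, $p$ is at least the right-hand side of (6).

The functions $f=\pm\mathbf 1_{\{A\}}$ have means $\pm p$ under $P$. They produce identical data when every sample equals $B$, an event of probability $(1-q)^n\ge e^{-2nq}\ge\sqrt\delta\ge2\delta$. On this event, the estimate is at distance at least $p$ from one of the two means. Hence, for one of the two functions, the error is at least $p$ with probability at least $\delta$. □
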